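# Limits of inference for interacting linear waves from the response along one axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field inference formulas of Tyagi et al. for XY networks take as input the magnetizations and their response to fields along one axis. We show that no formula with this input can be exact in general. In a strong enough field, any graph of bounded degree can be given couplings, near −1/2 on its edges and near zero elsewhere (in units of the temperature), for which all responses between different sites vanish. Two graphs with equal degrees, whose symmetric difference has no bipartite component, can be given exactly the same input. On large complete graphs at low temperature, exact ambiguities also occur in arbitrarily weak fields. For strongly magnetized networks with comparable deviations from saturation, uniqueness has a sharp threshold at total coupling 1/2 per spin. Finally, for real networks with bounded total coupling and known uniform magnetization 1−δ close to one, recovery from one quadrature takes Θ(δ⁻⁶ log N) samples, while O(δ⁻² log N) suffice with both.

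---

Networks of planar spins describe magnets, coupled oscillators and the phases of light modes in a scattering medium. Their inverse problem is to find the couplings from measured averages. For Ising spins, mean-field theory expresses the couplings through the inverse correlation matrix [2,3], and corrections can be computed order by order [4]. This programme rests on a uniqueness theorem: the averages of all the terms in a Hamiltonian determine its coefficients [5,6].

Tyagi, Pagnani, Antenucci, Ibáñez Berganza and Leuzzi [1] extended the mean-field method to XY spins with Hermitian couplings and complex fields. Their formulas use the magnetizations and the response of both spin components to a field along the x axis. The response to a field along y is discarded as redundant. Score matching [7,8], pseudolikelihood [9] and interaction screening [10] use complete phase configurations instead. Mean-field inference was less accurate in the tests of [9], but such tests cannot tell whether the loss comes from the approximation or from its input. The uniqueness theorem does not decide this either, because ⟨sin φᵢ sin φⱼ⟩ is missing from the input. We know of no earlier result on the question.

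Here we show that the input itself is insufficient. In a strong field, the longitudinal correlation across a real bond J is proportional to J+2J² at leading order. The quadratic term is the familiar contribution of transverse fluctuations [11], and it makes J and −1/2−J look alike. We turn this resemblance into exact equality of all the data, including the single-site ones. We also prove uniqueness when the total coupling of each spin is below an absolute constant. For strongly magnetized networks with comparable deviations from saturation, that constant can be any number below 1/2 and no number above it.

Section 1 derives an expansion of the correlation functions that is uniform in the size and the topology. Section 2 constructs the examples on sparse and complete graphs. Section 3 proves the uniqueness results, Section 4 treats finite data sets, and Section 5 lists what remains open.

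## 1. XY model with complex couplings at fixed magnetization

We absorb the temperature into the parameters, so that the Gibbs weight is $e^{-\mathcal H}$ with

$$
-\mathcal H=\sum_{i<j}\big[R_{ij}\cos(\phi_i-\phi_j)+I_{ij}\sin(\phi_i-\phi_j)\big]+\sum_i\big[h_i^R\cos\phi_i+h_i^I\sin\phi_i\big].
$$

The $N\times N$ matrix $J=R+\mathrm iI$ is Hermitian with zero diagonal. A network $(J,h)$ is *real* if $I=0$ and $h^I=0$. Its *width* is $\|J\|=\max_i\sum_{j\ne i}|J_{ij}|$. We use the same norm for other arrays indexed by pairs of sites.

The *data* of a network are the exact averages entering the formulas of [1]:

$$
m_i=\langle e^{\mathrm i\phi_i}\rangle,\qquad C^x_{ij}=\langle\cos\phi_i;\cos\phi_j\rangle,\qquad C^y_{ij}=\langle\sin\phi_i;\cos\phi_j\rangle. \tag{1}
$$

A semicolon denotes a covariance, and $i=j$ is included. Different networks with the same data are called *twins*.

The relative entropies of two Gibbs measures satisfy

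$$
\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\langle\mathcal H'-\mathcal H\rangle_P-\langle\mathcal H'-\mathcal H\rangle_{P'}. \tag{2}
$$

Hence $J$ and $m$ determine $h$, and we may label networks by $(J,m)$. If $J$ and $m$ are real, the reflection $\phi\to-\phi$ then shows that $h$ is real and $C^y=0$.

For the rest of this section, measure each angle from the direction of its magnetization, choosing any direction if $m_i=0$. This multiplies the couplings by phases and preserves the width. Write

$$
m_i=1-\delta_i,\qquad \delta=\max_i\delta_i,\qquad s=\sin\phi,\qquad u=1-\cos\phi,
$$

and note that $s^2=2u-u^2$. Up to constants and a shift of the fields, the pair term of $-\mathcal H$ is

$$
W_{ij}=R_{ij}(s_is_j+u_iu_j)+I_{ij}(u_is_j-s_iu_j). \tag{3}
$$

It vanishes when either angle is zero. This will let us treat the deviations from alignment as a dilute gas.

Constants $C$ and $O(\cdot)$ may depend on the stated bounds, such as the width, but never on $N$.

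### 1.1 Single-site averages

Let $\mathcal A$ be the space of $2\pi$-periodic functions that are continuous on $|\operatorname{Im}\phi|\le1$ and holomorphic inside, with the supremum norm. Cauchy's estimates and Taylor's theorem give bounded functionals $\tau_0,\dots,\tau_4$ on $\mathcal A$ such that, on $[-\pi,\pi]$,

$$
\begin{aligned}
F_{\rm even}&=\tau_0(F)+\tau_2(F)\,u+\tau_4(F)\,u^2+O(\|F\|\phi^6),\\
F_{\rm odd}&=\tau_1(F)\,s+\tau_3(F)\,su+O(\|F\||\phi|^5).
\end{aligned}\tag{4}
$$

In particular $\tau_0(F)=F(0)$.

Let $\nu_i\propto e^{-a_iu}d\phi$, with $a_i\ge0$, be the probability measure for which $\nu_i(u)=\delta_i$. Apply Gram–Schmidt in $L^2(\nu_i)$, without normalizing, to $1,s,u,su,u^2$. This gives $p_0,\dots,p_4$, where $p_k$ has the parity of $k$. Suppressing the site index, put

$$
f_k=p_k/\nu_i(p_k^2),\qquad \ell_k(F)=\nu_i(f_kF).
$$

**Lemma 1.** For $0<\delta_i\le1$ and $1\le k\le4$,

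$$
\nu_i=\tau_0+\delta_i\tau_2+O(\delta_i^2),\qquad \ell_k=\tau_k+O(\delta_i),\qquad \nu_i(f_k^2)\le C\delta_i^{-k}.
$$

The first two errors are measured in the dual norm of $\mathcal A$.

*Proof.* By Laplace's method, $\phi/\sqrt{2\delta_i}$ tends to a standard Gaussian, with all its moments, as $\delta_i\to0$. After rescaling, $1,s,u,su,u^2$ tend to nonzero multiples of its powers $0,\dots,4$, whose Gram matrix is nonsingular. Thus

$$
\nu_i(p_k^2)\ge\delta_i^k/C,\qquad \nu_i(|\phi|^n)\le C_n\delta_i^{n/2}.
$$

By continuity these bounds hold on all of $(0,1]$. They give the third claim and, with (4), the first.

The functional $\ell_k$ annihilates the terms of lower order in (4), and also the part of $F$ of opposite parity. What remains after the term of order $k$ is $O(\|F\||\phi|^{k+2})$. By Cauchy–Schwarz its contribution is at most $C\|F\|\delta_i^{-k/2}\delta_i^{(k+2)/2}$. ∎

### 1.2 Expansion about the aligned configuration

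We now allow complex entries in the symmetric matrix $R$ and the antisymmetric matrix $I$, reading $|J_{ij}|$ as $(|R_{ij}|^2+|I_{ij}|^2)^{1/2}$. Let $\Lambda=\max_i\sum_j\|W_{ij}\|$, with suprema taken over both strips. Then $\Lambda\le C\|J\|$.

Let $\mu_1,\dots,\mu_N$ be bounded functionals on $\mathcal A$. Each is represented by a complex measure of the same norm, so they can be applied to separate variables. For a set $S$ of sites define

$$
Z_S=\Big(\bigotimes_{i\in S}\mu_i\Big)\exp\sum_{i<j,\ i,j\in S}W_{ij},\qquad Z_\emptyset=1.
$$

Write $Z$ for the value on the full set and $W=\sum_{i<j}W_{ij}$, and put

$$
F_i=\frac1Z\Big(\bigotimes_{k\ne i}\mu_k\Big)e^W,\qquad F_{ij}=\frac1Z\Big(\bigotimes_{k\ne i,j}\mu_k\Big)e^W-F_iF_j.
$$

For a Gibbs measure these are the one-site density and the connected two-site density relative to the $\mu_i$.

The next proof is Dobrushin's induction [12] for a gas of subset polymers [13,14].

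**Lemma 2.** Suppose that $\mu_i(1)=1$ and $\|\mu_i-\tau_0\|\le\theta$ for all $i$, and that

$$
\sum_{n\ge2}(2\theta e^{\Lambda/2})^n(8\Lambda)^{n-1}\le\tfrac14. \tag{5}
$$

Let $\rho=\min(\theta,1/4)$. Then $Z\ne0$, and all functionals $\omega,\omega_j$ of norm at most one satisfy

$$
|\omega(F_i)|\le\rho^{-1},\qquad \sum_{j\ne i}|(\omega\otimes\omega_j)F_{ij}|\le\rho^{-2}. \tag{6}
$$

*Proof.* First assume only $\|\mu_i-\tau_0\|\le2\theta$ and $|\mu_i(1)-1|\le1/4$. We show by induction on $|S|$ that

$$
|Z_S/Z_{S\setminus i}-1|\le\tfrac12\qquad(i\in S). \tag{7}
$$

Expand in the factors $e^{W_{jk}}-1$ and group the resulting graphs by the component $T$ containing $i$:

$$
Z_S=\mu_i(1)Z_{S\setminus i}+\sum_{i\in T\subseteq S,\ |T|\ge2}\zeta(T)Z_{S\setminus T}.
$$

Here $\zeta(T)$ is the sum over connected graphs on $T$. Each integrand vanishes when any of its angles is zero, so every $\mu_j$ in it may be replaced by $\mu_j-\tau_0$.

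Every connected graph contains a spanning tree. Summing freely over the other edges and using $e^x-1\le xe^x$, we obtain for $|T|=n$

$$
|\zeta(T)|\le(2\theta)^ne^{n\Lambda/2}\sum_{\text{trees on }T}\ \prod_{jk\in\text{tree}}\|W_{jk}\|.
$$

There are at most $4^{n-1}$ shapes of rooted trees with $n$ vertices. The embeddings of one shape with root $i$ have total weight at most $\Lambda^{n-1}$. The induction hypothesis gives $|Z_{S\setminus T}|\le2^{n-1}|Z_{S\setminus i}|$. Together with (5), these bounds prove (7).

Now replace $\mu_i$ by $\mu_i+\alpha\omega$ and every other $\mu_j$ by $\mu_j+\beta\omega_j$. For $|\alpha|,|\beta|\le\rho$, the function $\log(Z/Z_{\{1,\dots,N\}\setminus i})$ is holomorphic and bounded by one. Its denominator does not depend on $\alpha$. Its derivatives $\partial_\alpha$ and $\partial_\alpha\partial_\beta$ at zero are therefore $\omega(F_i)$ and $\sum_j(\omega\otimes\omega_j)F_{ij}$. Cauchy's estimate, with the phases of the $\omega_j$ chosen to align the terms, gives (6). ∎

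### 1.3 Determination of the external fields

We consider two regimes.

- **Strong magnetization.** A number $\lambda$ is fixed, $\|J\|<\lambda+1$, and $\delta\le\delta_0(\lambda)$.
- **Weak coupling.** The $\delta_i$ are arbitrary, and $\|J\|<\lambda_1$ for a small absolute constant $\lambda_1$.

Introduce field corrections $\eta_i=\eta_{i1}s+\eta_{i2}u$, let $|\eta|=\max|\eta_{ik}|$, and set

$$
\mu_i(F)=\nu_i(e^{\eta_i}F)/\nu_i(e^{\eta_i}).
$$

For $|\eta|$ below an absolute constant, Lemma 1 applied to $e^{\eta_i}(F-F(0))$ gives

$$
\mu_i-\tau_0=\delta_i\tau_2+O(\delta_i|\eta|+\delta_i^2),\qquad \|\mu_i-\tau_0\|\le C_1\delta_i. \tag{8}
$$

For strong magnetization, choose $\theta=\theta(\lambda)$ satisfying (5). Lemma 2 applies to $\tau_0+z(\mu_i-\tau_0)$ throughout the disc $|z|\le\theta/(C_1\delta)$. Expanding about $z=0$ and evaluating at $z=1$ gives

$$
F_i=1+\sum_{j\ne i}(\mu_j-\tau_0)(e^{W_{ij}}-1)+O(\delta^2),\qquad F_{ij}=e^{W_{ij}}-1+O(\delta). \tag{9}
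$$

The errors are measured as in (6). In particular $F_i=1+O(\delta)$.

For weak coupling take $\theta=C_1$. Then (5) holds on a ball of couplings of absolute radius. Since $F_i=1$ at $J=0$, Cauchy's estimate gives $F_i=1+O(\|J\|)$.

The magnetizations take the prescribed values exactly when $f_1$ and $f_2$ have mean zero at every site. This says that $\eta$ is a fixed point of

$$
\mathcal T(\eta)_{ik}=\eta_{ik}-\ell_k(e^{\eta_i}F_i),\qquad k=1,2.
$$

Because $\ell_k(1)=0$ and $\ell_k(\eta_i)=\eta_{ik}$, we have $|\mathcal T(\eta)|\le C(|\eta|^2+\sigma)$. Here $\sigma=\delta$ in the first regime and $\sigma=\lambda_1$ in the second.

Choose a small $r\le1/(16C)$, and then require $C\sigma\le r/4$. The map is bounded by $r/2$ on $|\eta|\le2r$. By Cauchy's estimate it is a contraction of $|\eta|\le r$. Its fixed point is $O(\sigma)$ and is holomorphic in $(R,I)$, being a uniform limit of the iterates. When $R$ and $I$ have real entries, it is real and gives the unique network with couplings $J$ and magnetizations $m$.

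### 1.4 Correlation functions

For $i\ne j$ define

$$
B_{ij}^{kl}=\langle f_k(\phi_i);f_l(\phi_j)\rangle,\qquad B_{ij}=(B^{kl}_{ij})_{k,l=1,2},\qquad D_i=\langle-f_4(\phi_i)+\mathrm if_3(\phi_i)\rangle.
$$

**Proposition.** For $\|J\|\le\lambda$ and $\delta\le\delta_0(\lambda)$,

$$
B_{ij}=\begin{pmatrix}R_{ij}&-I_{ij}\\ I_{ij}&R_{ij}+2R_{ij}^2\end{pmatrix}+O(\delta), \tag{10}
$$

$$
D_i=\sum_j\delta_jJ_{ij}^2+O(\delta^2). \tag{11}
$$

If $I=0$, then also

$$
B^{42}_{ij}=-R_{ij}^2+O(\delta). \tag{12}
$$

The errors are measured in the width norm in (10) and (12), and in the maximum norm in (11). At fixed $m$, their Lipschitz constants as functions of $J$ obey the same bounds.

For arbitrary $m$ and $\|J\|\le\lambda\le\lambda_1/2$, the array $B_{ij}$ equals $\left(\begin{smallmatrix}R_{ij}&-I_{ij}\\ I_{ij}&R_{ij}\end{smallmatrix}\right)$ plus a remainder with Lipschitz constant at most $C\lambda$, where $C$ is absolute.

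*Proof.* Put $\tilde\ell_k(F)=\ell_k(e^{\eta_i}F)/\nu_i(e^{\eta_i})$. Then

$$
B^{kl}_{ij}=(\tilde\ell_k\otimes\tilde\ell_l)F_{ij},\qquad \langle f_k(\phi_i)\rangle=\tilde\ell_k(F_i).
$$

For strong magnetization, $\tilde\ell_k=\tau_k+O(\delta)$. By (9), the leading term of $B^{kl}_{ij}$ is $(\tau_k\otimes\tau_l)(e^{W_{ij}}-1)$. For $l\le2$, only $W_{ij}+W_{ij}^2/2$ contributes. The linear part is read from (3). The only relevant term of the quadratic part is

$$
\tfrac12R_{ij}^2s_i^2s_j^2=\tfrac12R_{ij}^2(2u_i-u_i^2)(2u_j-u_j^2).
$$

This proves (10) and (12).

Next, (8) and (9) give

$$
e^{\eta_i}F_i=1+\eta_i+\sum_j\delta_j\big[R_{ij}u_i-I_{ij}s_i+(R_{ij}s_i+I_{ij}u_i)^2\big]+O(\delta^2).
$$

Both $\ell_3$ and $\ell_4$ annihilate $1,s,u$. On the square they give $2R_{ij}I_{ij}$ and $I_{ij}^2-R_{ij}^2$, respectively. This proves (11).

All the remainders are holomorphic and obey these bounds on the complex ball of radius $\lambda+1$. Cauchy's estimate gives their Lipschitz constants.

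For weak coupling, $B$ is bounded and holomorphic on the ball of radius $\lambda_1$. At $J=0$ the fixed point is $\eta=0$, and $F_{ij}$ vanishes for every $\eta$. To first order in $J$, the function $F_{ij}$ is therefore $W_{ij}$ plus functions of a single angle, which $\ell_k\otimes\ell_l$ annihilates. This identifies the linear term, and Cauchy's estimate bounds the derivative of the remainder. ∎

## 2. Twin networks with real couplings

Take real couplings and give every site the magnetization $1-\delta$. For small $\delta$ the corresponding fields are $h_i=a_i-\sum_jJ_{ij}+O(\delta)$, with $a_i\sim1/(2\delta)$.

We have $C^y=0$. Off the diagonal, $C^x_{ij}$ is a fixed positive multiple of $B^{22}_{ij}$. The diagonal entry $C^x_{ii}$ is an invertible affine function of $D_i$, because $f_4$ is a polynomial of degree exactly two in $u$. Equality of the data thus means equality of $B^{22}$ and $D$.

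For a set $\Gamma$ of pairs, let $\kappa(\Gamma)$ be the least constant with the following property. Every $b\in\mathbb R^N$ is the vector of row sums of a real symmetric matrix $y$ supported on $\Gamma$, with $\|y\|\le\kappa(\Gamma)\|b\|_\infty$.

By duality, $\kappa(\Gamma)$ is finite exactly when no nonzero $x$ satisfies $x_i+x_j=0$ on all of $\Gamma$. Equivalently, $\Gamma$ has no bipartite component. Isolated vertices count as bipartite components.

**Theorem 1.** Let $K,K'$ be real coupling matrices of width at most $\lambda$, with $|1+4K_{ij}|\ge\gamma>0$ for all $i\neq j$. Suppose that each pair either has $K'_{ij}=K_{ij}$ or is *reflected*, meaning $K'_{ij}=-\frac12-K_{ij}$. All networks below have uniform magnetization $1-\delta$.

(a) If $\delta\le\delta_0(\lambda,\gamma)$, there is a real $J'$ with $\|J'-K'\|\le C\delta$ whose data equal those of $K$, except possibly on the diagonal of $C^x$.

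(b) Suppose also that $K$ and $K'$ have the same row sums, and that $\Gamma$ is a set of reflected pairs with $\kappa(\Gamma)\le\kappa<\infty$. If $\delta\le\delta_0(\lambda,\gamma,\kappa)$, there are real $J,J'$ with exactly the same data and

$$
\|J-K\|+\|J'-K'\|\le C\delta,\qquad J=K\text{ outside }\Gamma.
$$

*Proof.* For (b), write $J=K+y$ and $J'=K'+y'$, with $y$ supported on $\Gamma$. We seek a zero of

$$
\Phi(y,y')=\big(B^{22}(J)-B^{22}(J'),\ [D(J)-D(J')]/\delta\big).
$$

On every pair, $K_{ij}^2-K_{ij}'^2=-\frac12(K_{ij}-K'_{ij})$. Hence the leading terms of (10) agree for $K$ and $K'$. The leading terms of (11) agree because the row sums do. Thus $\Phi(0)=O(\delta)$.

Let $L(y,y')=(\alpha,\xi)$ be the linear map

$$
\alpha_{ij}=(1+4K_{ij})y_{ij}-(1+4K'_{ij})y'_{ij},\qquad \xi_i=2\sum_j(K_{ij}y_{ij}-K'_{ij}y'_{ij}).
$$

By the Proposition, $\Phi-L$ has Lipschitz constant $O(r+\delta)$ on a ball of radius $r\le1$.

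We can solve $L(y,y')=(\alpha,\xi)$ for any right-hand side. On reflected pairs, $1+4K'_{ij}=-(1+4K_{ij})$. The first equation is therefore equivalent to

$$
y'_{ij}=-y_{ij}-\frac{\alpha_{ij}}{1+4K'_{ij}},
$$

and the second becomes

$$
\sum_jy_{ij}=-\xi_i+2\sum_j\frac{K'_{ij}\alpha_{ij}}{1+4K'_{ij}}.
$$

By the definition of $\kappa$, there is a solution of norm at most $A\|(\alpha,\xi)\|$, where $A=A(\lambda,\gamma,\kappa)$.

We finish with Graves's iteration [15]. Choose $r$ and $\delta$ so small that $\Phi-L$ has Lipschitz constant at most $1/(2A)$ and $2A\|\Phi(0)\|\le r$. Starting from $x_0=0$, choose $x_{n+1}$ with

$$
L(x_{n+1}-x_n)=-\Phi(x_n),\qquad \|x_{n+1}-x_n\|\le A\|\Phi(x_n)\|.
$$

Each step at least halves $\|\Phi\|$. The sequence stays in the ball and converges to a zero of norm at most $2A\|\Phi(0)\|=O(\delta)$.

For (a), set $y=0$ and keep only the first equation. The same argument applies. ∎

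### 2.1 Ordered couplings on sparse graphs

Let $A_G$ denote the adjacency matrix of a graph $G$.

**Corollary.** Let $G,G'$ have maximum degree at most $d$, and take uniform magnetization $1-\delta$.

(i) For $\delta\le\delta_0(d)$, some real network with $\|J+A_G/2\|\le C\delta$ has $C^y=0$ and diagonal $C^x$.

(ii) Suppose that each vertex has the same degree in $G$ and $G'$, and that $\kappa(G\triangle G')\le\kappa<\infty$. For $\delta\le\delta_0(d,\kappa)$, there are twins within $C\delta$ of $-A_G/2$ and $-A_{G'}/2$.

(iii) For small $\delta$ there is $t=-\frac12+O(\delta)$ with the following property. For every even $N\ge4$, the $(N-1)!!$ networks $J=tA_G$, with $G$ a perfect matching, have the same uniform field and the same data.

*Proof.* For (i), use Theorem 1(a) with $K=0$ and $K'=-A_G/2$. For (ii), use Theorem 1(b) with $K=-A_G/2$ and $K'=-A_{G'}/2$. For (iii), apply (i) to a single edge. Its two fields are equal by symmetry and uniqueness. Take independent copies of this pair. ∎

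For real networks the formula of [1] has off-diagonal part $-(C^x)^{-1}$. In case (i) it returns no bonds at all, whatever $G$ is. The degree condition in (ii) is necessary, since (11) gives $D_i/\delta=\deg_G(i)/4+O(\delta)$.

The field needed in (ii) is independent of $N$ for expanders. Suppose that $\Gamma$ contains a spanning $d$-regular graph $G$ whose least adjacency eigenvalue is at least $-d+g$, with $g>0$. For $x\in\{0,\pm1\}^N$, as in [16],

$$
\sum_{ij\in G}|x_i+x_j|\ge\tfrac12\sum_{ij\in G}(x_i+x_j)^2\ge\tfrac g2\|x\|_1.
$$

The two outer expressions are additive under the decomposition $x=\int_0^\infty\operatorname{sgn}(x)\mathbf 1_{|x|>t}\,dt$, so the inequality between them holds for all real $x$. The left side is the support function of the set of row-sum vectors of symmetric matrices on $G$ with entries in $[-1,1]$. That set therefore contains the cube of radius $g/2$, and $\kappa(\Gamma)\le2d/g$.

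For fixed $d\ge3$, Friedman's theorem [17] says that the nontrivial eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+o(1)$, with probability tending to one. Such a graph can thus be made a twin of any $d$-regular graph that shares no edge with it, with $\delta$ depending only on $d$.

### 2.2 Couplings of both signs

The ambiguity also affects strong bonds. Let $G$ have no bipartite component, and let its edges carry signs $\sigma_{ij}$ that sum to zero at each vertex. For any $w>1/4$, put

$$
K_{ij}=-\tfrac14+w\sigma_{ij},\qquad K'_{ij}=-\tfrac14-w\sigma_{ij}
$$

on the edges, and zero elsewhere. Theorem 1(b) applies with $\Gamma=G$. In a strong enough field it gives twins in which every edge of $G$ has opposite signs.

### 2.3 Complete graph in a weak field

A ferromagnetic background can supply the strong field.

**Theorem 2.** There is an absolute constant $J_*$ with the following property. For every $J_0\ge J_*$, every $h>0$ and every even $N\ge N_0(J_0,h)$, there is $t\in(-1,-\frac14)$ such that the networks

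$$
J_{ij}=J_0/N+t(A_G)_{ij}\quad(i\ne j),\qquad h_i=h,
$$

have the same data for all perfect matchings $G$.

*Proof.* By symmetry, $C^y=0$, and $m_i$ and $C^x_{ii}$ depend neither on $i$ nor on $G$. Off the diagonal, $C^x$ has one value on matched pairs and one on unmatched pairs. It suffices to make these two values equal.

Consider two spins with coupling $t$ in a common complex field $x$. Let $Z_t(|x|)$ be their partition function relative to the uniform probability measure, and let $c_t(x)$ be the covariance of their cosines.

Apply the Gaussian (Hubbard–Stratonovich) transformation to $\frac{J_0}{2N}|\sum_ie^{\mathrm i\phi_i}|^2$. The $N/2$ matched pairs become independent given a field $x\in\mathbb C$, whose density is proportional to $e^{N\psi_t(x)}$, with

$$
\psi_t(x)=-\frac{|x-h|^2}{2J_0}+\tfrac12\log Z_t(|x|).
$$

The matched value minus the unmatched value is $\mathbb E\,c_t(x)$.

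As $r\to+\infty$, the magnetization of a pair in the field $r$ tends to one. By (10), there is $r_0>0$ such that

$$
c_{-1/4}(r)<0<c_{-1}(r)\qquad(r\ge r_0).
$$

For these two values of $t$, we have $\psi_t\le r_0+\frac12$ on $|x|\le r_0$. Choose $r_1$ such that $\frac12\log Z_t(r)\ge r_0+2$ for $r\ge r_1$, and set $J_*=r_1^2/2$. Then $\psi_t(h+r_1)\ge r_0+1$.

All maximizers of $\psi_t$ therefore have modulus above $r_0$. They lie on the positive axis because $h>0$. As $N\to\infty$, the law of $x$ concentrates on this compact set. Since $c_t$ is bounded and continuous, $\mathbb E\,c_t$ has opposite signs at $t=-1$ and $t=-1/4$ for large $N$. Continuity in $t$ gives a zero. ∎

## 3. Uniqueness threshold for complex couplings

We return to Hermitian couplings and arbitrary complex fields, with $\delta_i=1-|m_i|$ and $\delta=\max_i\delta_i$.

**Theorem 3.**

(a) There is an absolute $\lambda_0>0$ such that two networks of width at most $\lambda_0$ with the same data coincide.

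(b) For each $0<\lambda<1/2$ there is $c(\lambda)>0$ such that two networks of width at most $\lambda$ with the same data coincide, provided

$$
\delta^2\le c(\lambda)\min_i\delta_i. \tag{13}
$$

(c) Statement (b) fails for every $\lambda>1/2$, whatever $c(\lambda)>0$ is chosen.

Condition (13) forces $\delta\le c(\lambda)$. It holds whenever the $\delta_i$ have bounded ratios and are small enough.

*Proof.* Both networks have the same $m$, so the rotation of Section 1 is the same for both. Let $\Delta$ denote the difference between their quantities.

The cosine of the unrotated angle at $j$ is a constant plus a nonzero linear combination of $f_1$ and $f_2$. Let $v_j\in\mathbb R^2$ be its coefficient vector, normalized to length one. The data determine $B_{ij}v_j$. They also determine the first two harmonics of each single-site law, and hence $D_i$. Therefore

$$
\Delta B_{ij}\,v_j=0,\qquad \Delta D_i=0. \tag{14}
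$$

It suffices to prove $\Delta J=0$, since (2) then gives equal fields.

(a) The linear part of $\Delta B_{ij}$ maps every unit vector to a vector of length $|\Delta J_{ij}|$. The Proposition and (14) give $\|\Delta J\|\le C\lambda_0\|\Delta J\|$. Choose $\lambda_0\le\lambda_1/2$ with $C\lambda_0<1$.

(b) By (10), $\Delta B_{ij}=Q_{ij}+E_{ij}$, where $\|E\|\le C\delta\|\Delta J\|$ and

$$
Q_{ij}=\begin{pmatrix}\Delta R_{ij}&-\Delta I_{ij}\\ \Delta I_{ij}&g_{ij}\Delta R_{ij}\end{pmatrix},\qquad g_{ij}=1+2(R_{ij}+R'_{ij}).
$$

Call a pair *light* if $|J_{ij}+J'_{ij}|\le\lambda$. For a light pair, $1-2\lambda\le g_{ij}\le2$. Hence $\det Q_{ij}\ge(1-2\lambda)|\Delta J_{ij}|^2$, and the operator norm of $Q_{ij}$ is at most $2|\Delta J_{ij}|$. Its least singular value is thus at least $(\frac12-\lambda)|\Delta J_{ij}|$. By (14),

$$
\sum_{j:\ ij\text{ light}}|\Delta J_{ij}|\le C\delta\|\Delta J\|. \tag{15}
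$$

Since $\sum_j|J_{ij}+J'_{ij}|\le2\lambda$, row $i$ contains at most one pair $ik$ that is not light. The single-site data determine this pair. Indeed, (11) and (14) give

$$
\Big|\sum_j\delta_j(J_{ij}+J'_{ij})\Delta J_{ij}\Big|\le C\delta^2\|\Delta J\|.
$$

Removing the light pairs with (15) leaves $\lambda\delta_k|\Delta J_{ik}|\le C\delta^2\|\Delta J\|$. Altogether,

$$
\|\Delta J\|\le C\Big(\delta+\frac{\delta^2}{\min_i\delta_i}\Big)\|\Delta J\|.
$$

For small $c(\lambda)$ this forces $\Delta J=0$.

(c) The matchings in part (iii) of the Corollary have width $\frac12+O(\delta)$ and all $\delta_i=\delta$, with $\delta$ arbitrarily small. ∎

## 4. Data size needed with one quadrature

Interference with a fixed reference beam measures $\cos\phi_i$. Its second moments can fail to determine a real network, but third moments remove the ambiguity at leading order. By (10) and (12),

$$
J_{ij}=\big\langle(f_2+2f_4)(\phi_i)\,f_2(\phi_j)\big\rangle+O(\delta). \tag{16}
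$$

The observable is a cubic polynomial in the cosines. We show that it uses the optimal order of samples.

**Theorem 4.** Fix $\lambda\ge1/2$, and let $\delta\le\delta_0(\lambda)$ and $N\ge8$. Consider real networks of width at most $\lambda$ with known uniform magnetization $1-\delta$. The task is to estimate all couplings within $1/5$, with probability at least $2/3$ for every such network.

The least sufficient number of independent samples of $(\cos\phi_i)_{i\le N}$ is

$$
\Theta(\delta^{-6}\log N),
$$

with constants depending only on $\lambda$. If the sines are also observed, $O(\delta^{-2}\log N)$ samples suffice.

*Proof.* Apply (6) to point evaluations. It shows that each two-site law has density at most $C$ relative to $\nu_i\otimes\nu_j$. By Lemma 1, the observable in (16) has second moment at most $C\delta^{-6}$.

By Chebyshev's inequality, a batch of $O(\delta^{-6})$ samples estimates its mean within $1/10$ with probability at least $3/4$. The median of $O(\log N)$ batches fails with probability at most $1/(3N^2)$. A union bound, with the bias in (16) below $1/10$, gives the upper bound. With sines, use $B^{11}_{ij}=J_{ij}+O(\delta)$ instead. Its observable has second moment at most $C\delta^{-2}$.

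For the lower bound, fix $n=\lfloor N/2\rfloor$ disjoint pairs. Consider the $n$ networks in which one of these pairs has coupling $-1/2$ and all other couplings vanish. A successful estimate identifies the pair.

Let $P$ be the law of $(u_1,u_2)$ for a coupled pair, and let $P_0$ be the law for an uncoupled pair. Summing over the signs of the sines shows that $\log(dP/dP_0)$ is an affine function of $(u_1,u_2)$ plus

$$
V=-\tfrac12u_1u_2+\log\cosh(\tfrac12s_1s_2).
$$

Since $s^2=2u-u^2$, the quadratic terms cancel, and $|V|\le C(u_1+u_2)^3$. Thus $V^2$ has mean at most $C\delta^6$ under both laws.

The magnetizations agree, so the affine part drops out of the symmetrized relative entropy. Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dP_0})^2\le\mathrm{KL}(P\|P_0)$ give

$$
\mathrm{KL}(P\|P_0)\le\mathbb E_PV-\mathbb E_{P_0}V\le C\delta^3\sqrt{\mathrm{KL}(P\|P_0)}.
$$

Hence $\mathrm{KL}(P\|P_0)\le C\delta^6$.

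The mutual information between a uniformly chosen pair and $M$ samples is then at most $CM\delta^6$. Fano's inequality [18] bounds the success probability by $(CM\delta^6+\log2)/\log n$. As $n\ge4$, success probability $2/3$ requires $CM\delta^6\ge\frac16\log n$. ∎

## 5. Conclusions

No correction to the formulas of [1] that keeps their input can be exact for all networks. The input determines weakly coupled networks in every field. For strongly magnetized networks satisfying (13), it does so at every width below 1/2 and fails at every width above it. At larger widths and in strong fields, networks on edge-disjoint regular graphs can have identical data.

The remedy is to measure more. By (2), adding $\langle\sin\phi_i\sin\phi_j\rangle$ restores uniqueness for all networks. For the real networks of Theorem 4, third moments of one quadrature also recover the couplings, at the optimal but much higher cost $\delta^{-6}\log N$.

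Three questions remain open. We have not settled width exactly 1/2. Without a condition on the magnetizations, we have only placed the threshold between $\lambda_0$ and 1/2. Finally, our constructions use negative couplings, and we do not know whether two ferromagnets in positive fields can be twins.

## Bibliography

[1] P. Tyagi, A. Pagnani, F. Antenucci, M. Ibáñez Berganza and L. Leuzzi, Inference for interacting linear waves in ordered and random media, *J. Stat. Mech.* (2015) P05031.

[2] H. J. Kappen and F. B. Rodríguez, *Neural Comput.* **10** (1998) 1137.

[3] T. Tanaka, *Phys. Rev. E* **58** (1998) 2302.

[4] V. Sessak and R. Monasson, *J. Phys. A* **42** (2009) 055001.

[5] R. L. Henderson, A uniqueness theorem for fluid pair correlation functions, *Phys. Lett. A* **49** (1974) 197.

[6] F. Frommer, M. Hanke and S. Jansen, A note on the uniqueness result for the inverse Henderson problem, arXiv:1903.03317.

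[7] C. F. Cadieu and K. Koepsell, Phase coupling estimation from multivariate phase statistics, arXiv:0906.3844.

[8] N. Klein, J. Orellana, S. Brincat, E. K. Miller and R. E. Kass, Torus graphs for multivariate phase coupling analysis, arXiv:1910.11044.

[9] P. Tyagi, A. Marruzzo, A. Pagnani, F. Antenucci and L. Leuzzi, Regularization and decimation pseudolikelihood approaches to statistical inference in XY-spin models, arXiv:1603.05101.

[10] A. S. Perley and T. P. Coleman, Graphical models and efficient inference methods for multivariate phase probability distributions, arXiv:2504.00459.

[11] A. Z. Patashinskii and V. L. Pokrovskii, Longitudinal susceptibility and correlations in degenerate systems, *Sov. Phys. JETP* **37** (1973) 733.

[12] R. L. Dobrushin, Estimates of semi-invariants for the Ising model at low temperatures, *Amer. Math. Soc. Transl. Ser. 2* **177** (1996) 59.

[13] C. Gruber and H. Kunz, General properties of polymer systems, *Commun. Math. Phys.* **22** (1971) 133.

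[14] R. Bissacot, R. Fernández and A. Procacci, On the convergence of cluster expansions for polymer gases, *J. Stat. Phys.* **139** (2010) 598.

[15] L. M. Graves, Some mapping theorems, *Duke Math. J.* **17** (1950) 111.

[16] M. Desai and V. Rao, A characterization of the smallest eigenvalue of a graph, *J. Graph Theory* **18** (1994) 181.

[17] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195** (2008), no. 910.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer (2009), chapter 2.
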